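\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\allowdisplaybreaks

\title{Online Additive Quantile Regression on Arbitrary Streams:\\ The Optimal Trade-off between Regret and Memory}
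\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how much of a data stream must be remembered in order to learn nonparametric additive quantile models, with no distributional assumption on the stream. Forecasts are scored by the pinball loss integrated over a fixed interval of levels. At each level they are compared with the best additive function of smoothness $s>1/2$ in hindsight. We prove that the minimax regret over $T$ rounds with $N$ bits of memory is of order
\[
T^{\frac{1}{2s+1}}+T\,N^{-\min\{s,\ 2s/(s+1)\}},
\]
up to a power of $\log N$ in the second term. Thus the least squares rate $T^{-2s/(2s+1)}$ is attainable without a conditional density, a design density, moments, independence or a correct model, although the rate at any single level is $T^{-1/2}$. Up to logarithms, $T^{\max\{2,s+1\}/(2s+1)}=o(T)$ bits are necessary and sufficient for this rate. Our algorithm splits the pinball loss into a linear part, which is sketched, and a hinge, which is kept for a vanishing fraction of the observations. Its analysis applies to every bounded kernel.
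\end{abstract}

\section{Introduction}

Online estimation of a smooth conditional mean is well understood. Stochastic gradient methods attain the minimax rate over Sobolev and additive classes \citep{zhang2022,chen2024}, and in the univariate case their memory is known to be nearly minimal \citep{zhang2022,quan2022}. Conditional quantiles \citep{koenker1978} are learned instead with the pinball loss
\[
\rho_\tau(u)=u\,(\tau-\I(u\le 0)),
\]
which is piecewise linear. Fast online rates for this loss have been obtained by assuming that a conditional density supplies the missing curvature; see \citet{shen2024} for linear models. For additive models, \citet{zhan2026} introduced projected functional gradient descent (P-FGD), which attains the rate $T^{-2s/(2s+1)}$ at a fixed level $\tau$ and keeps no past observations. That result requires i.i.d.\ data, a correct model, and two-sided bounds on both the design density and the conditional density.

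At a single level some such condition is unavoidable. If the responses are i.i.d.\ signs with $\Pro(Y=-1)=\tau$, then all forecasts in $[-1,1]$ have the same risk, and the best constant in hindsight wins by order $\sqrt T$. In this paper we score a forecaster on an interval $I$ of levels, which is fixed but may be short. For $I=[0,1]$ and non-crossing forecasts, the integrated loss is half the continuous ranked probability score (CRPS). We ask:
\begin{center}
\textbf{with no assumption on the data, is the fast rate still attainable,\\ and how much of the history must be remembered to attain it?}
\end{center}

On arbitrary sequences, online gradient descent gives regret $O(\sqrt T)$ \citep{zinkevich2003}, whereas the squared loss permits regret of order $T^{1/(2s+1)}$, up to logarithms, on smooth classes \citep{rakhlin2014}. Recent work on forecasting several quantiles at once concentrates on calibration and omniprediction \citep{ding2025,kim2026,liu2026}. Logarithmic CRPS regret is known against finitely many distributional forecasts and their mixtures \citep{vyugin2019,dhanuka2026}. Those proofs use the curvature of the CRPS in the distribution function, and a quantile regression model is not convex in that parametrization. \citet{berrisch2023} aggregate experts level by level, with fast rates in a stochastic setting under regularity conditions. \citet{pic2022} obtain batch CRPS rates when the conditional distribution function is H\"older continuous in the covariates. We know of no published $o(\sqrt T)$ regret bound against a nonparametric quantile regression class on arbitrary sequences, even with unlimited memory.

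Two obstacles arise. First, the loss has no curvature at any single level, so the curvature must come from the interaction between levels. Second, the cumulative pinball loss has a kink at every observation, and it has no small sufficient statistic. A plain subsample does not help, since $N$ observations support only the rate $N^{-2s/(2s+1)}$. We show that the same quantity, an excess risk summed over levels, pays both for the missing curvature and for discarding almost all kinks.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Algorithm:} We construct a one-pass forecaster with non-crossing quantiles and regret $O(T^{1/(2s+1)})$ on every sequence. It stores a polynomially vanishing fraction of the stream (Theorem \ref{thm:kernel}).
\item \textbf{Optimal Trade-off:} We determine the minimax regret for every memory budget $N$, up to a power of $\log N$. The memory exponent changes form at $s=1$ (Theorem \ref{thm:main}).
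\item \textbf{Statistical Consequences:} For i.i.d.\ data we obtain an oracle inequality with leading constant one under every distribution (Corollary \ref{cor:iid}). We also show that P-FGD, its averaged ensembles, and all other methods with additive output have regret at least of order $\sqrt T$ (Proposition \ref{prop:proper}).
\end{itemize}

\section{Preliminaries and Assumptions}

\subsection{Function Spaces}

Let $\psi_{2j-1}(x)=\sqrt2\sin(2\pi jx)$ and $\psi_{2j}(x)=\sqrt2\cos(2\pi jx)$ for $j\ge1$. Fix $p\ge1$, $s>1/2$ and $Q>0$, all known. The additive Sobolev ellipsoid on $[0,1]^p$ is
\[
\cW=\Big\{f(\x)=f_0+\sum_{i=1}^p\sum_{j\ge1}f_{ij}\psi_j(x^{(i)}):\ |f_0|\le Q,\ \sum_{j\ge1}j^{2s}f_{ij}^2\le Q^2\text{ for all }i\Big\}.
\]
Define the feature map
\[
\phi(\x)=\big(1,\ (j^{-s}\psi_j(x^{(i)}))_{i\le p,\,j\ge1}\big)\in\cH:=\ell^2 .
\]
Every $f\in\cW$ equals $\inner{\theta}{\phi(\cdot)}$ for some $\|\theta\|\le R:=Q\sqrt{p+1}$. Since $s>1/2$, the number $B:=R\sup_\x\|\phi(\x)\|$ is finite. Dividing the responses, the forecasts and $Q$ by $B$ divides all losses by $B$. We therefore assume $B=1$.

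The size of the model enters through a weighted version of the information gain of \citet{srinivas2010},
\[
\gamma(u):=\sup\Big\{\log\det\Big(\mathrm{Id}+\sum_i a_i\,\phi(\x_i)\otimes\phi(\x_i)\Big):\ a_i\ge0,\ \sum_i a_i\le u\Big\},
\]
where the supremum runs over finite sets of points and weights. The function $\gamma$ is nondecreasing, and it is concave because $\log\det$ is concave. Hadamard's inequality and comparison with an integral give
\begin{equation}\label{eq:gamma}
\gamma(u)\le\log(1+u)+p\sum_{j\ge1}\log(1+2uj^{-2s})\le C_s\,p\,u^{1/(2s)} .
\end{equation}

\subsection{Assumptions}

Fix an interval $I\subset[0,1]$ of length $|I|>0$ and a horizon $T$. In round $t$ the learner sees $\x_t\in[0,1]^p$, announces forecasts $\widehat q_t(\tau)$ for $\tau\in I$, and then sees $y_t\in\R$. Its regret is
\[
\Reg_T:=\int_I\Big[\sum_{t=1}^T\rho_\tau\big(y_t-\widehat q_t(\tau)\big)-\inf_{f\in\cW}\sum_{t=1}^T\rho_\tau\big(y_t-f(\x_t)\big)\Big]d\tau .
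\]
The competitor is chosen separately at each level, so its quantile curves may cross.

\begin{assumption}\label{ass:stream}
The sequence $(\x_t,y_t)_{t\le T}$ does not depend on the learner's random coins.
\end{assumption}

\begin{assumption}\label{ass:memory}
Between rounds the learner keeps a state $\sigma_t\in\{0,1\}^N$. Its forecast is a function of $(t,\sigma_{t-1},\x_t)$ and its coins. Its next state is a function of $(t,\sigma_{t-1},\x_t,y_t)$ and its coins.
\end{assumption}

Assumption \ref{ass:stream} covers all deterministic sequences and all stochastic processes independent of the coins. Assumption \ref{ass:memory} charges for the information carried between rounds, and not for computation within a round. Our algorithm uses fresh coins in each round, while our lower bound allows all coins to be reread for free. We study the minimax regret
\[
\mathfrak R(T,N):=\inf_{N\text{-bit learners}}\ \sup_{(\x_t,y_t)_{t\le T}}\E\,\Reg_T .
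\]

For $v,v'\in[-1,1]$, the difference $\rho_\tau(y-v)-\rho_\tau(y-v')$ does not change when $y$ is clipped to $[-1,1]$. Our forecasts lie in $[-1,1]$, so in all upper bounds we clip the responses and assume $|y_t|\le1$.

\section{Online quantile regression via hinge sampling}

\subsection{Online Learning}

Split $I$ into $K$ cells of length $\delta=|I|/K$, with midpoints $\tau_1<\dots<\tau_K$. Our forecast is constant on each cell, with values in
\[
\cQ:=\{q\in\R^K:-1\le q_1\le\dots\le q_K\le1\}.
\]
Since $\rho_\tau$ is affine in $\tau$, its integrated loss is $\ell(q,y):=\delta\sum_k\rho_{\tau_k}(y-q_k)$.

For a \emph{cut} $n\in\{0,\dots,K\}$, define
\[
g_k(n):=\I(k>n)-\tau_k,\qquad
r_k(v;y,n):=\begin{cases}(v-y)_+,&k\le n,\\ (y-v)_+,&k>n.\end{cases}
\]
For every cut and all $v,y$,
\begin{equation}\label{eq:split}
\rho_{\tau_k}(y-v)=g_k(n)\,(v-y)+r_k(v;y,n).
\end{equation}
This is a form of the identity of \citet{knight1998}. The linear terms add up over time. The hinge $r_k$ vanishes whenever $v$ lies on the side of $y$ indicated by the cut, which suggests that hinges need to be recorded only rarely. A related idea is used by \citet{portnoy1997}, who merge observations whose residual signs can be predicted.

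The learner keeps three objects. The \emph{sample} $\cS$ is a list of tuples $(\x_i,y_i,n_i,w_i)$, where $w_i$ is an integer weight. The \emph{dictionary} $\cD$ is a list of pairs $(\x_i,n_i)$. Each such pair represents the stacked subgradient
\[
\Xi(\x,n):=\big(g_k(n)\phi(\x)\big)_{k\le K}\in\cH^K,
\]
where $\cH^K$ has the norm $\|G\|^2=\delta\sum_k\|G_k\|^2$. The \emph{sketch} $G\in\cH^K$ lies in the span of the dictionary and estimates the sum of all past subgradients.

Write $\phi_i=\phi(\x_i)$. For any $G\in\cH^K$ and any sample $\cS$, define
\begin{align}
L_k(\theta)&:=\inner{G_k}{\theta}+\sum_{i\in\cS}w_i\,r_k(\inner{\theta}{\phi_i};y_i,n_i)+\frac\lambda2\|\theta\|^2,\label{eq:L}\\
\Phi(G,\cS)&:=\E_\xi\ \delta\sum_{k=1}^K\max_{\|\theta\|\le R}\big\{\inner{\xi}{\theta}-L_k(\theta)\big\}.\nonumber
\end{align}
Here $\xi$ is a centered Gaussian vector, \emph{shared by all levels}, with covariance
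\[
A(\cS):=\sum_{i\in\cS}w_i\,\phi_i\otimes\phi_i .
\]
We use $\Phi$ as a relaxation in the sense of \citet{rakhlin2012}. Gaussian smoothing of such potentials is studied by \citet{abernethy2014}, and random linear perturbations of quantile regression go back to \citet{parzen1994}.

\begin{algorithm}[H]
\caption{Hinge sampling for online quantile regression}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, penalty $\lambda>0$, number of levels $K$. Put $\nu=\lambda/K^2$.
\STATE \textbf{Initialize:} $G=0$ and $\cS=\cD=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Weight:} Receive $\x_t$ and compute $h_t=\inner{\phi_t}{(A(\cS)+\lambda\,\mathrm{Id})^{-1}\phi_t}$. Let $w_t$ be the largest $w\in\{1,\dots,K\}$ with $4w^2h_t\le1$, or $w_t=1$ if there is none.
\STATE \textbf{Prediction:} With $G^n=G+\Xi(\x_t,n)$, define
\[
\Gamma_t(y,n)=\delta\sum_kg_k(n)y+\Big(1-\frac1{w_t}\Big)\Phi(G^n,\cS)+\frac1{w_t}\Phi\big(G^n,\cS\cup\{(\x_t,y,n,w_t)\}\big).
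\]
Announce a minimizer $\widehat q_t$ over $q\in\cQ$ of $\max_{|y|\le1}\{\ell(q,y)+\min_n\Gamma_t(y,n)\}$.
\STATE \textbf{Cut:} Receive $y_t$. Choose $n_t\in\arg\min_n\Gamma_t(y_t,n)$ and put $\Xi_t=\Xi(\x_t,n_t)$.
\STATE \textbf{Hinge Step:} Draw $b_t\sim\mathrm{Bernoulli}(1/w_t)$. If $b_t=1$, add $(\x_t,y_t,n_t,w_t)$ to $\cS$.
\STATE \textbf{Gradient Step:} Let $\Delta_t$ be the component of $\Xi_t$ orthogonal to the span of the dictionary, and let $\pi_t=\min\{1,\|\Delta_t\|^2/\nu\}$. Independently draw $b_t'\sim\mathrm{Bernoulli}(\pi_t)$. If $b'_t=1$, add $(\x_t,n_t)$ to $\cD$. With $0/0=0$, set
\[
G\leftarrow G+(\Xi_t-\Delta_t)+(b'_t/\pi_t)\,\Delta_t .
\]
\STATE \textbf{Rounding:} Round each coordinate of $G$ in the Gram--Schmidt basis of the dictionary to an adjacent multiple of $\sqrt{\nu/T}$, randomly and without bias.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Sampling by online leverage scores is familiar for quadratic objectives \citep{calandriello2017}. Our hinges are sampled at about the \emph{square root} of the leverage $h_t$. The gradient step is residual-based sampling \citep{deshpande2006,bhaskara2019} with an unbiased correction.

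\begin{theorem}\label{thm:kernel}
Suppose Assumption \ref{ass:stream} holds. There is an absolute constant $C_0$ such that, for all $\lambda>0$ and $K\ge1$, Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:regret}
\E\,\Reg_T\le\frac{\lambda R^2}2+C_0\,\gamma\Big(\frac T\lambda\Big)+\frac{3T}{K^2}.
\end{equation}
With probability at least $1-3e^{-T/K}$, at all times
\begin{equation}\label{eq:size}
|\cS|+|\cD|\le\frac{4T}K+17K\,\gamma\Big(\frac{3T}\lambda\Big)+\sum_{l=1}^K\gamma\Big(\frac{60\,TK^2}{\lambda l^2}\Big).
\end{equation}
Both statements hold for any feature map with $R\sup_\x\|\phi(\x)\|\le1$, with $\cW$ replaced by the class $\{\inner\theta{\phi(\cdot)}:\|\theta\|\le R\}$.
\end{theorem}

For the additive model, take
\begin{equation}\label{eq:tuning}
J=T^{1/(2s+1)},\qquad\lambda=J,\qquad K=\lceil J^s\rceil .
\end{equation}
By \eqref{eq:gamma}, the regret is $O(J)$ and the right side of \eqref{eq:size} is
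\begin{equation}\label{eq:count}
O\Big(J^{s+1}+J^2\sum_{l\le K}l^{-1/s}\Big)=
\begin{cases}O(J^{s+1}),&s>1,\\ O(J^2\log(eJ)),&s=1,\\ O(J^2),&1/2<s<1.\end{cases}
\end{equation}
In each case this is polynomially smaller than $T=J^{2s+1}$.

\subsection{Learning with a Fixed Memory Budget}

Our main result shows that the exponents in \eqref{eq:count} cannot be improved, and it covers every other budget as well. Put
\[
\alpha:=\min\Big\{s,\frac{2s}{s+1}\Big\},\qquad\varsigma:=1+\I(s=1).
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:stream} and \ref{ass:memory} hold. There are constants $c,C>0$, depending only on $p,s,Q$ and $|I|$, such that for all $T\ge1$ and $N\ge2$,
\[
c\,\Big(T^{\frac1{2s+1}}+TN^{-\alpha}\Big)\ \le\ \mathfrak R(T,N)\ \le\ C\,\Big(T^{\frac1{2s+1}}+T\Big(\frac{\log^\varsigma N}{N}\Big)^{\alpha}\Big).
\]
The upper bound is attained with non-crossing forecasts. The lower bound already holds for i.i.d.\ data with uniform covariates and all conditional quantile functions in $\cW$.
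\end{theorem}

\begin{remark}
Regret of order $T^{1/(2s+1)}$ thus takes $T^{\max\{2,s+1\}/(2s+1)}$ bits, up to logarithms. The exponent tends to $1$ as $s\downarrow1/2$ and to $1/2$ as $s\to\infty$. For $s\ge1$, the hard distributions have conditional densities bounded above and below on their support. In this range, arbitrary streams cost no more regret or memory than regular i.i.d.\ ones, up to the logarithm. For $s<1$, the memory bound comes from responses with atoms.
\end{remark}

For i.i.d.\ data, run the learner of Theorem \ref{thm:main} and freeze its state just before a uniformly random round in $\{1,\dots,T\}$. Let $\widehat q(\tau,\x)$ be the forecast it would make at $\x$ in that round. Write $\mathcal R_\tau(f)=\E[\rho_\tau(Y-f(\X))-\rho_\tau(Y)]$, which is finite for bounded $f$, and
\[
\varepsilon_{T,N}:=T^{-\frac{2s}{2s+1}}+(\log^\varsigma N/N)^\alpha .
\]

\begin{corollary}\label{cor:iid}
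For every distribution of $(\X,Y)$ on $[0,1]^p\times\R$,
\[
\E\int_I\Big[\mathcal R_\tau(\widehat q(\tau,\cdot))-\inf_{f\in\cW}\mathcal R_\tau(f)\Big]d\tau\le C\varepsilon_{T,N}.
\]
If the conditional quantile functions satisfy $q_\tau\in\cW$ for almost all $\tau\in I$, then
\[
\E\Big(\int_I|\widehat q(\tau,\X)-q_\tau(\X)|\,d\tau\Big)^2\le8C\varepsilon_{T,N}.
\]
If moreover $Y$ has a conditional density of at least $c_1$ on $[-1,1]$, then
\[
\E\int_I\|\widehat q(\tau,\cdot)-q_\tau\|^2_{L_2(P_\X)}\,d\tau\le2C\varepsilon_{T,N}/c_1 .
\]
\end{corollary}

With enough memory, the last bound is the rate of \citet{zhan2026} integrated over $I$. It uses no condition on the design, no upper bound on the density, and no knowledge of $c_1$.

\begin{remark}
Algorithm \ref{alg:main} is designed to save memory, and it is much slower than P-FGD. Each value of $\Phi$ is a Gaussian average of $K$ convex programs in the span of the stored and current features. For a single level under the assumptions of \citet{zhan2026}, P-FGD is cheaper in both time and memory.
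\end{remark}

\section{Additive estimators and their ensembles}

The forecast of Algorithm \ref{alg:main} need not be an additive function of $\x$. This is essential. Call a learner \emph{additive} if, in each round and at each level, its forecast is an additive function of $\x_t$ that is determined by the past and the coins. Running P-FGD at each level gives an additive learner. So does any average of such runs, including the ensemble proposed in Section 4 of \citet{zhan2026}.

\begin{proposition}\label{prop:proper}
Let $p\ge2$. There is an i.i.d.\ stream on which every additive learner, with any amount of memory, has $\E\,\Reg_T\ge c\sqrt T$. Here $c>0$ depends only on $Q$ and $I$.
\end{proposition}

Since $1/(2s+1)<1/2$, the gap to Theorem \ref{thm:main} is polynomial for every $s>1/2$.

\section{Conclusion}

Over an interval of levels, additive quantile regression can be learned online at the least squares rate from any data stream. This takes polynomially less memory than storing the stream, and polynomially more than one Sobolev function requires. We have determined the whole trade-off between regret and memory up to a power of $\log N$. It remains open whether that logarithm is necessary, and whether the same guarantees can be had with a running time per round close to the size of the state.

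\section{Proofs}

\subsection{Proof of Theorem \ref{thm:kernel}}

In this subsection $C$ denotes an absolute constant that may change from line to line. We condition on the data, so that the only randomness comes from the algorithm. We write $\partial_a$ for the derivative along a vector $a$.

\medskip
{\sc Part I: curvature of the potential.} The first lemma bounds the curvature of a Gaussian average by the spread of its slope. The two tails of the slope are measured after shifts that shrink them. This is the form in which a sampled hinge will pay for the curvature.

\begin{lemma}\label{lem:curv}
Let $\Psi$ be a convex function on a Euclidean space whose gradient is $(1/\lambda)$-Lipschitz. Let $\xi\sim N(0,A)$, where $A$ may be singular. For a vector $\phi\ne0$, put $m=\partial_\phi\Psi$ and $h=\inner{\phi}{(A+\lambda\,\mathrm{Id})^{-1}\phi}$. For $\mu\in\R$ and $0\le u_0\le h^{-1/2}$, let
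\[
V=\E\big(m(\xi-u_0\phi)-\mu\big)_+^2+\E\big(\mu-m(\xi+u_0\phi)\big)_+^2 .
\]
Then for all $|u|\le h^{-1/2}$,
\[
D(u):=\E\big[\Psi(\xi+u\phi)-\Psi(\xi)-u\,m(\xi)\big]\le Cu^2\big(\sqrt{hV}+h\big).
\]
\end{lemma}

\begin{proof}
Convolution with a smooth probability density of small support preserves the hypotheses and approximates $m$ uniformly. Both $D$ and $V$ depend on $\Psi$ only through $m$. We may thus assume that $\Psi$ is smooth, with Hessian $0\preceq H\preceq\mathrm{Id}/\lambda$.

Let $\eta=(A+\lambda\,\mathrm{Id})^{-1}\phi$, $a=A\eta$, $b=\lambda\eta$ and $h_1=\inner\eta{A\eta}$. Then
\[
\phi=a+b,\qquad h=h_1+\|b\|^2/\lambda .
\]
Let $\chi(x)=(x+\sqrt{x^2+h})/2$. It satisfies $0<\chi(x)\le x_++\sqrt h/2$, $0<\chi'<1$ and $\chi(x)-\chi(-x)=x$. Put
\[
M=\chi(m-\mu),\qquad\varrho(z)=\big(\E\,M(\xi+z)^2\big)^{1/2}.
\]
We have $\partial_\phi M=\chi'\inner\phi{H\phi}$ and $\partial_bM=\chi'\inner\phi{Hb}$, and also $\inner b{Hb}\le h$. The Cauchy--Schwarz inequality for $H$ gives $(\partial_bM)^2\le h\,\partial_\phi M$. Hence $\partial_\phi M=\partial_aM+\partial_bM\le\partial_aM+(\partial_\phi M+h)/2$. So, pointwise,
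\begin{equation}\label{eq:pointwise}
\partial_\phi M\le2\partial_aM+h,\qquad(\partial_bM)^2\le h\,(2\partial_aM+h).
\end{equation}

We first move along $a$. The variable $\zeta=\inner\eta\xi$ is $N(0,h_1)$, and its covariance with $\xi$ is $a$. The Gaussian change of measure gives
\[
\E\,M(\xi+z+\kappa a)=\E\big[M(\xi+z)\,e^{\kappa\zeta-\kappa^2h_1/2}\big].
\]
Differentiate in $\kappa$ and apply the Cauchy--Schwarz inequality. Since $\E[(\zeta-\kappa h_1)^2e^{2\kappa\zeta-\kappa^2h_1}]=h_1(1+\kappa^2h_1)e^{\kappa^2h_1}$ and $h_1\le h$,
\begin{equation}\label{eq:alonga}
\E\,\partial_aM(\xi+z+\kappa a)\le\varrho(z)\sqrt{h(1+\kappa^2h)}\ e^{\kappa^2h/2}.
\end{equation}

We next move along $b$. By \eqref{eq:pointwise}, and by \eqref{eq:alonga} with $\kappa=0$,
\[
|\partial_b\varrho(z)|^2\le\E\big(\partial_bM(\xi+z)\big)^2\le h\big(2\sqrt h\,\varrho(z)+h\big)\le h\big(\varrho(z)+\sqrt h\big)^2 .
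\]
Integrating $\partial_b\log(\varrho+\sqrt h)$ yields
\begin{equation}\label{eq:alongb}
\varrho(z+\kappa b)\le e^{|\kappa|\sqrt h}\big(\varrho(z)+\sqrt h\big).
\end{equation}

Now let $|u|\le h^{-1/2}$ and $\kappa=u+u_0$. Then $|\kappa|\sqrt h\le2$ and $u\phi=(-u_0\phi+\kappa b)+\kappa a$. Moreover, $\varrho(-u_0\phi)\le\sqrt V+\sqrt h/2$. Combining \eqref{eq:pointwise}, \eqref{eq:alonga} and \eqref{eq:alongb} gives
\[
\E\,\partial_\phi M(\xi+u\phi)\le C(\sqrt{hV}+h).
\]
Replacing $(\phi,\mu)$ by $(-\phi,-\mu)$ leaves $h$ and $V$ unchanged. So the same bound holds for $\E\,\partial_{-\phi}\widetilde M(\xi+u\phi)$, where $\widetilde M=\chi(\mu-m)$. Since $m-\mu=M-\widetilde M$, the sum of the two bounds controls $D''(u)=\E\,\partial_\phi m(\xi+u\phi)$. The claim follows from $D(0)=D'(0)=0$.
\end{proof}

{\sc Part II: one round.} Let $\Phi_t$ be the value of $\Phi(G,\cS)$ at the end of round $t$, so that $\Phi_0=0$.

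\begin{lemma}\label{lem:round}
In every round and for all $y\in[-1,1]$,
\[
\ell(\widehat q_t,y)+\min_n\Gamma_t(y,n)\le\Phi_{t-1}+C\min\{h_t,1\}+\delta^2 .
\]
\end{lemma}

\begin{proof}
Write $\phi,h,w$ for $\phi_t,h_t,w_t$, and let $L_k$ and $\xi$ refer to the state before round $t$. Adding the new point to $\cS$ replaces $\xi$ by $\xi+\sqrt wZ\phi$, where $Z\sim N(0,1)$ is independent of $\xi$.

Suppose first that $h>1/4$, so that $w=1$. By \eqref{eq:split}, passing from $\Phi_{t-1}$ to $\Gamma_t(y,n)$ adds $Zv-\rho_{\tau_k}(y-v)\le|Z|$ to the $k$th objective, where $v=\inner\theta\phi$. Hence $\Gamma_t\le\Phi_{t-1}+1$. Since $\ell\le2$, the claim holds. From now on $h\le1/4$, and therefore $2w\le h^{-1/2}$.

\emph{Step 1: an upper bound for $\Gamma_t$.} Let $L_k^*(z)=\max_{\|\theta\|\le R}\{\inner z\theta-L_k(\theta)\}$. As $L_k$ is $\lambda$-strongly convex, the gradient of $L_k^*$ is the maximizer and is $(1/\lambda)$-Lipschitz. In particular $|\partial_\phi L_k^*|\le1$. Define
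\[
v_k=\partial_\phi L_k^*(\xi),\qquad v_k^\pm=\partial_\phi L_k^*(\xi\pm2w\phi),\qquad D_k(u)=L_k^*(\xi+u\phi)-L_k^*(\xi)-uv_k .
\]
Each $D_k$ is convex and nonnegative. Put $\Psi=\delta\sum_kL_k^*$, $m=\partial_\phi\Psi$ and $D(u)=\E_\xi\,\delta\sum_kD_k(u)$.

Fix $(y,n)$, and write $g_k=g_k(n)$ and $r_k=r_k(\inner\theta\phi;y,n)$. If the point is not added, level $k$ contributes
\begin{equation}\label{eq:notkept}
g_ky+L_k^*(\xi-g_k\phi)=L_k^*(\xi)+g_k(y-v_k)+D_k(-g_k).
\end{equation}
For the other case, let $\underline r_k=(v_k^--y)_+$ if $k\le n$, and $\underline r_k=(y-v_k^+)_+$ if $k>n$. We claim that
\begin{equation}\label{eq:hinge}
\max_{\|\theta\|\le R}\{\inner\xi\theta-L_k(\theta)-2wr_k\}\le L_k^*(\xi)-2w\,\underline r_k .
\end{equation}
Let $k\le n$. Since $r_k\ge0$, the left side is at most $L_k^*(\xi)$. Since $r_k\ge\inner\theta\phi-y$, it is also at most $L_k^*(\xi-2w\phi)+2wy$, which by convexity is at most $L_k^*(\xi)-2w(v_k^--y)$. This proves \eqref{eq:hinge} for $k\le n$, and the case $k>n$ is symmetric.

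If the point is added, put $u=\sqrt wZ-g_k$. The new objective is the average of $\inner{\xi+2u\phi}\theta-L_k(\theta)$ and the objective in \eqref{eq:hinge}. So level $k$ contributes at most
\begin{equation}\label{eq:kept}
L_k^*(\xi)+g_k(y-v_k)+\sqrt wZv_k+\tfrac12D_k(2u)-w\,\underline r_k .
\end{equation}
Weight \eqref{eq:notkept} by $1-1/w$ and \eqref{eq:kept} by $1/w$, and take expectations. Using $|g_k|\le1$ and the convexity and nonnegativity of $D_k$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma_t(y,n)\le\Phi_{t-1}+\mathcal E+\E_\xi\,\delta\sum_k\big[g_k(y-v_k)-\underline r_k\big],
\end{equation}
where
\[
\mathcal E:=D(1)+D(-1)+\frac1{2w}\E\big[D(2\sqrt wZ+2)+D(2\sqrt wZ-2)\big].
\]

\emph{Step 2: a response with known distribution.} Let $F$ be any distribution function on $[-1,1]$. Take $U$ uniform on $(0,1)$ and independent of $\xi$, and set
\[
Y=F^{-1}(U),\qquad q_k=F^{-1}(\tau_k),\qquad n=\#\{k:\tau_k<U\}.
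\]
Then $q\in\cQ$, and $g_k(n)=\I(U\le\tau_k)-\tau_k$ has mean zero, even when $F$ has atoms. Also $r_k(q_k;Y,n)=0$, so \eqref{eq:split} gives $\ell(q,Y)=\delta\sum_kg_k(n)(q_k-Y)$. When this is added to \eqref{eq:Gamma}, the linear terms become $g_k(n)(q_k-v_k)$, which have mean zero. Hence
\begin{equation}\label{eq:known}
\E_U\big[\ell(q,Y)+\Gamma_t(Y,n)\big]\le\Phi_{t-1}+\mathcal E-\E_\xi\E_U\,\delta\sum_k\underline r_k .
\end{equation}
Since $Y\le z$ exactly when $U\le F(z)$,
\[
\E_U\,\underline r_k=\int_{-1}^1\I(q_k\le z<v_k^-)\,(F(z)-\tau_k)\,dz+\int_{-1}^1\I(v_k^+\le z<q_k)\,(\tau_k-F(z))\,dz .
\]
Let $a(z)$ be the number of $k$ with $q_k\le z<v_k^-$. For these $k$, the numbers $F(z)-\tau_k$ are nonnegative and $\delta$-separated. Their sum is thus at least $\delta a(z)(a(z)-1)/2\ge\delta(a(z)^2-1)/4$. This is where the levels create curvature. With $\mu=\delta\sum_kq_k$, we also have
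\[
\int_{-1}^1\delta\,a(z)\,dz=\delta\sum_k(v_k^--q_k)_+\ge\big(m(\xi-2w\phi)-\mu\big)_+ .
\]
By the Cauchy--Schwarz inequality, the first integrals contribute at least $(m(\xi-2w\phi)-\mu)_+^2/8-\delta^2/2$ to $\delta\sum_k\E_U\underline r_k$. The second integrals are treated in the same way. Therefore
\begin{equation}\label{eq:gain}
\E_\xi\E_U\,\delta\sum_k\underline r_k\ge V/8-\delta^2,
\end{equation}
where $V$ is the quantity in Lemma \ref{lem:curv} with $u_0=2w$.

Apply that lemma to the restriction of $\Psi$ to the span of $\phi$ and the features in $\cS$. For $|u|>h^{-1/2}$, use instead $D(u)\le2|u|\le2u^4h^{3/2}$. Thus for all real $u$,
\[
D(u)\le Cu^2(\sqrt{hV}+h)+2u^4h^{3/2}.
\]
The variables $2\sqrt wZ\pm2$ have second moment at most $8w$ and fourth moment at most $160w^2$. As $w\sqrt h\le1/2$, it follows that $\mathcal E\le C(\sqrt{hV}+h)$. Insert this and \eqref{eq:gain} into \eqref{eq:known}, and use $C\sqrt{hV}-V/8\le2C^2h$. We conclude that for every $F$,
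\begin{equation}\label{eq:dual}
\min_{q\in\cQ}\E_{Y\sim F}\Big[\ell(q,Y)+\min_n\Gamma_t(Y,n)\Big]\le\Phi_{t-1}+Ch+\delta^2 .
\end{equation}

\emph{Step 3: an arbitrary response.} The function $y\mapsto\min_n\Gamma_t(y,n)$ is continuous. So the expectation in \eqref{eq:dual} is affine and weakly continuous in $F$, and it is convex and continuous in $q$. Both variables range over compact convex sets. By the minimax theorem, a single $q\in\cQ$ satisfies the bound for all $F$, and in particular for all point masses. By its definition, $\widehat q_t$ does so too.
\end{proof}

{\sc Part III: summing over rounds.} Let $G^{(t)}$ be the sketch after round $t$, and let $e_t=G^{(t)}-G^{(t-1)}-\Xi_t$. Given the past and $b_t$, the vector $e_t$ has mean zero. The gradient step contributes variance $\|\Delta_t\|^2(1/\pi_t-1)\le\nu$. Rounding at most $T$ coordinates contributes at most $\nu$. Hence
\begin{equation}\label{eq:noise}
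\E\big[\|e_t\|^2\mid\text{past},b_t\big]\le2\nu .
\end{equation}
The map $G\mapsto\Phi(G,\cS)$ has a $(1/\lambda)$-Lipschitz gradient on $\cH^K$. So $e_t$ raises the expected potential by at most $\nu/\lambda=K^{-2}$. With $c_t=\delta\sum_kg_k(n_t)y_t$, this gives
\[
\E[\Phi_t+c_t]\le\E\,\Gamma_t(y_t,n_t)+K^{-2}.
\]
Lemma \ref{lem:round} and $\delta\le1/K$ now yield
\begin{equation}\label{eq:telescope}
\E\sum_t\ell(\widehat q_t,y_t)\le-\E\Big[\Phi_T+\sum_tc_t\Big]+C\,\E\sum_t\min\{h_t,1\}+\frac{2T}{K^2}.
\end{equation}

Let $\Lambda(\tau)=\min_{\|\theta\|\le R}\sum_t\rho_\tau(y_t-\inner\theta{\phi_t})$, and let $\theta_k$ be a minimizer at $\tau_k$. It does not depend on the coins. Since $\E\xi=0$, we have $\Phi_T\ge-\delta\sum_kL_k(\theta_k)$, where $L_k$ is given by \eqref{eq:L} at the final state. The $e_t$ are centered, and $b_tw_t$ has mean one given the past, which determines $n_t$. So by \eqref{eq:split},
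\[
-\E\Big[\Phi_T+\sum_tc_t\Big]\le\delta\sum_k\Lambda(\tau_k)+\frac{\lambda R^2}2 .
\]
The function $\Lambda$ is a minimum of affine functions with slopes in $[-2T,2T]$, so it is concave. On each cell, the error of the midpoint rule is at most $\delta^2/8$ times the decrease of $\Lambda'$ across the cell. These decreases sum to at most $4T$. Hence
\[
\delta\sum_k\Lambda(\tau_k)\le\int_I\Lambda(\tau)\,d\tau+\frac{T}{2K^2}.
\]

It remains to sum the leverages. Let $W=\sum_tb_tw_t$, so that $\E W=T$. The rank-one determinant formula gives, for the final sample,
\begin{equation}\label{eq:logdet}
\sum_tb_t\log(1+w_th_t)=\log\det\big(\mathrm{Id}+A(\cS)/\lambda\big)\le\gamma(W/\lambda).
\end{equation}
In each round $w_t=1$ or $w_th_t\le1$. In both cases $w_t^{-1}\log(1+w_th_t)\ge\frac12\min\{h_t,1\}$. Taking expectations in \eqref{eq:logdet} and using the concavity of $\gamma$, we get $\E\sum_t\min\{h_t,1\}\le2\gamma(T/\lambda)$. Substituting these bounds into \eqref{eq:telescope} proves \eqref{eq:regret}.

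\medskip
{\sc Part IV: size of the sample.} Since $w_t\le K$,
\[
\E\big[e^{b_tw_t/K}\mid\text{past}\big]=1+\frac{e^{w_t/K}-1}{w_t}\le e^{2/K}.
\]
Hence $\Pro(W>3T)\le e^{-T/K}$. Suppose that $W\le3T$. At most $3T/K$ stored points have weight $K$. If $w_t<K$, then $4(w_t+1)^2h_t>1$, so $w_th_t\ge1/(16K)$ and $\log(1+w_th_t)\ge1/(17K)$. By \eqref{eq:logdet}, at most $17K\gamma(3T/\lambda)$ such points are stored.

\medskip
{\sc Part V: size of the dictionary.} Give $\R^K$ the inner product $\delta\sum_ka_kb_k$. It has the orthonormal cosine basis
\[
\beta_0(k)=|I|^{-1/2},\qquad\beta_l(k)=\sqrt{2/|I|}\,\cos\big(\pi l(k-\tfrac12)/K\big),\quad1\le l<K .
\]
For $l\ge1$, the sum of the first $j$ cosines is $\sin(\pi lj/K)/(2\sin(\pi l/(2K)))$. It is at most $K/(2l)$ in absolute value and vanishes at $j=K$. The sequence $g(n)$ has total variation at most $2$, so summation by parts gives $|\inner{g(n)}{\beta_l}|\le\sqrt2/l$. Also $|\inner{g(n)}{\beta_0}|\le1$. Thus
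\begin{equation}\label{eq:cosine}
\inner{g(n)}{\beta_l}^2\le8/(l+1)^2\qquad\text{for all }n\text{ and }0\le l<K .
\end{equation}

Let $\Sigma$ be the Gram matrix of any $d\ge1$ vectors $\Xi_i=\Xi(\x_i,n_i)$, and let $a=e^2T/(d\nu)$. Decompose $\cH^K$ into the orthogonal subspaces $\beta_l\otimes\cH$. The $l$th diagonal block of $\sum_i\Xi_i\otimes\Xi_i$ is $\sum_i\inner{g(n_i)}{\beta_l}^2\phi_i\otimes\phi_i$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. With \eqref{eq:cosine} and $8e^2<60$, this gives
\begin{equation}\label{eq:gram}
a^d\det\Sigma\le\det(\mathrm{Id}+a\Sigma)=\det\Big(\mathrm{Id}+a\sum_i\Xi_i\otimes\Xi_i\Big)\le e^{\Omega},
\end{equation}
where $\Omega:=\sum_{l=1}^K\gamma\big(60T/(\nu l^2)\big)$.

Fix a set $P$ of $d$ rounds. Suppose that the dictionary grows in exactly these rounds. Then $\prod_{t\in P}\|\Delta_t\|^2$ is its Gram determinant, so $\prod_{t\in P}\pi_t\le(a\nu)^{-d}e^\Omega$ by \eqref{eq:gram}. The indicator of this event is therefore at most
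\[
(a\nu)^{-d}e^\Omega\prod_{t\in P}\frac{b_t'}{\pi_t}.
\]
By successive conditioning, the product has mean at most one. There are at most $(eT/d)^d$ sets $P$, so the final dictionary satisfies $\Pro(|\cD|=d)\le e^{\Omega-d}$. Summing over $d$ gives $\Pro(|\cD|>\Omega+T/K)\le2e^{-T/K}$. Both lists only grow, so together with Part IV this proves \eqref{eq:size}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

Constants may now depend on $p,s,Q$ and $|I|$.

\medskip
{\sc Upper bound: counting bits.} Let $\beta=\min\{s-1/2,1\}$. Since $|\psi_j(x)-\psi_j(x')|^2\le C(j|x-x'|)^\beta$ and $2s-\beta>1$,
\[
\|\phi(\x)-\phi(\x')\|^2\le C\|\x-\x'\|_\infty^\beta .
\]
Round each covariate to a grid of mesh $T^{-2/\beta}$, and each clipped response to a grid of mesh $1/T$. Run Algorithm \ref{alg:main} on the rounded stream with the tuning \eqref{eq:tuning}. Rounding changes each loss of the learner and of every competitor by $O(1/T)$, so the expected regret is still $O(J)$. Each entry of $\cS$ or $\cD$ now takes $O(\log(eT))$ bits.

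The Gram--Schmidt basis is determined by $\cD$, so only the $|\cD|$ coordinates of $G$ need to be stored. They are multiples of $\sqrt{\nu/T}\ge1/(2T)$. By \eqref{eq:noise} and Doob's inequality, $\max_t\|e_1+\dots+e_t\|\le T\sqrt{2\nu}$ with probability at least $1-1/T$. On this event $\|G^{(t)}\|\le CT$ for all $t$, because $\nu\le1$ and $\|\Xi_t\|\le C$. Each coordinate then takes $O(\log(eT))$ bits.

We have $e^{-T/K}\le C/T$. By \eqref{eq:size} and \eqref{eq:count}, outside an event of probability $C/T$ the state always fits in
\[
N_0(T):=C_1\,T^{\max\{2,s+1\}/(2s+1)}\log^\varsigma(eT)
\]
bits, where $C_1\ge1$ is a constant. If it does not fit, the learner sets a flag and forecasts $0$ from then on. This adds at most $2T\cdot C/T$ to the expected regret. So $N_0(T)$ bits suffice for regret $CT^{1/(2s+1)}$.

\medskip
{\sc Upper bound: smaller budgets.} If $N<N_0(1)$, the trivial bound $2T$ suffices. Otherwise let $T_0\le T$ be the largest integer with $N_0(T_0)\le N$. Split the stream into $\lceil T/T_0\rceil$ blocks of length at most $T_0$, and restart the learner in each block. An infimum of a sum is at least the sum of the infima, so the regret is at most the sum of the regrets in the blocks. This gives
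\[
\mathfrak R(T,N)\le CT\,T_0^{-2s/(2s+1)}.
\]
If $T_0=T$, we are done. If $T_0<T$, then $N_0(T_0+1)>N$, while $N_0(T_0)\le N$ implies $T_0\le N^2$. Since $\alpha=2s/\max\{2,s+1\}$, these two facts give $T_0^{2s/(2s+1)}\ge c(N/\log^\varsigma N)^\alpha$, as required.

\medskip
{\sc Lower bound.} We use the standard hypercube argument, together with a continuous version of \eqref{eq:gain}.

\begin{lemma}\label{lem:excess}
Let $Y$ have distribution function $F$ and quantile function $q$. Let $v:I\to\R$ be measurable. If $v$ and $q$ take values in one interval of length $b$ almost everywhere on $I$, then
\[
\int_I\E\big[\rho_\tau(Y-v(\tau))-\rho_\tau(Y-q(\tau))\big]d\tau\ge\frac1{4b}\Big(\int_I|v(\tau)-q(\tau)|\,d\tau\Big)^2 .
\]
\end{lemma}

\begin{proof}
The expectation equals the integral of $|F(z)-\tau|$ over the points $z$ between $q(\tau)$ and $v(\tau)$. For fixed $z$, let $a(z)$ be the measure of the set of $\tau\in I$ for which $z$ lies between these values. The integral of $|F(z)-\tau|$ over that set is at least $a(z)^2/4$. The function $a$ vanishes outside an interval of length $b$, and $\int a=\int_I|v-q|$. The Cauchy--Schwarz inequality completes the proof.
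\end{proof}

Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$. For an integer $J\ge1$ and numbers $|a_j|\le1$, consider the centered function
\[
f(x)=J^{-s}\sum_{j=0}^{J-1}a_j\varphi(Jx-j).
\]
With $r=\lceil s\rceil$, we have $\|f\|_2\le J^{-s}$ and $\|f^{(r)}\|_2\le CJ^{r-s}$. By H\"older's inequality, its coefficients $f_j$ in the basis $(\psi_j)$ satisfy
\begin{equation}\label{eq:bumps}
\sum_jj^{2s}f_j^2\le\|f\|_2^{2(1-s/r)}\|f^{(r)}\|_2^{2s/r}\le C .
\end{equation}
For an integer $L\ge1$ and $\omega\in\{-1,1\}^{L\times J}$, define
\[
q_\omega(\tau,\x)=\kappa\tau+\eta J^{-s}\sum_{l=0}^{L-1}\sum_{j=0}^{J-1}\omega_{lj}\,\chi_l(\tau)\,\varphi(Jx^{(1)}-j),
\]
where $\eta>0$ is a small constant. We use two families:
\begin{itemize}
\item[(A)] $\kappa=Q$, $L\le J^s$ and $\chi_l(\tau)=\varphi\big(L(\tau-\inf I)/|I|-l\big)$;
\item[(B)] $\kappa=0$, $L=1$ and $\chi_0\equiv1$.
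\end{itemize}
At each $\tau$, at most one $\chi_l$ is nonzero. So for small $\eta$, \eqref{eq:bumps} gives $q_\omega(\tau,\cdot)\in\cW$ for all $\tau$. In family (A) we may also assume that
\begin{equation}\label{eq:slope}
|\partial_\tau q_\omega/Q-1|\le LJ^{-s}/2\le1/2 .
\end{equation}
Let $\X$ and $U$ be independent and uniform on $[0,1]^p$ and $(0,1)$, and put $Y=q_\omega(U,\X)$. Then $q_\omega$ is the conditional quantile function of $Y$. The response lies in an interval that does not depend on $\omega$. Its length is $b=Q$ in (A) and $b=2\eta J^{-s}$ in (B).

Draw $\omega$ uniformly, and then draw the stream i.i.d.\ from this law. We condition on all the learner's coins, which makes it deterministic. Suppose that in every round
\begin{equation}\label{eq:info}
\text{the mutual information between $\omega$ and $\sigma_{t-1}$ is at most $LJ/2$ bits.}
\end{equation}
The state $\sigma_{t-1}$ determines a forecast function $v(\tau,\x)$. Clip it to the above interval, which can only lower its loss. Partition $I\times[0,1]^p$ into the $LJ$ cells that carry the bumps. On cell $(l,j)$, the function $q_\omega$ depends only on $\omega_{lj}$. Let $\widehat\omega_{lj}$ be the sign for which it is closer to $v$ in $L_1$ on that cell. By the triangle inequality, a wrong sign forces an $L_1$ error of at least $cJ^{-s}/(LJ)$ on the cell.

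By \eqref{eq:info}, the conditional entropy of $\omega$ given $\sigma_{t-1}$ is at least $LJ/2$ bits. By subadditivity of entropy, Fano's inequality and concavity, the average error probability of the $\widehat\omega_{lj}$ has binary entropy at least $1/2$. So this probability is at least $1/10$, and
\[
\E\int_{[0,1]^p}\int_I|v-q_\omega|\,d\tau\,d\x\ge cJ^{-s}.
\]
Take $q_\omega$ as the competitor. Lemma \ref{lem:excess} and Jensen's inequality give
\begin{equation}\label{eq:lower}
\E\,\Reg_T\ge c\,TJ^{-2s}/b .
\end{equation}

We verify \eqref{eq:info} for three choices of the parameters.
\begin{enumerate}
\item[(i)] Take (A) with $L=1$ and $J=\lceil T^{1/(2s+1)}\rceil$. Let $d=\partial_\tau q_\omega(U,\X)/Q-1$. It has mean zero, and $|d|\le J^{-s}/2$ by \eqref{eq:slope}. The Kullback--Leibler divergence of one observation from the law with $\eta=0$ is $-\E\log(1+d)\le\E d^2\le J^{-2s}/4$. So the whole stream carries at most $TJ^{-2s}/(4\log2)\le J/2$ bits about $\omega$. Then \eqref{eq:lower} gives $cT^{1/(2s+1)}$.
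\item[(ii)] Take (A) with $J=\lceil(4N)^{1/(s+1)}\rceil$ and $L=\lfloor J^s\rfloor$. The state has $N\le LJ/2$ bits, and \eqref{eq:lower} gives $cTN^{-2s/(s+1)}$.
\item[(iii)] Take (B) with $J=2N$. Again $N\le LJ/2$, and \eqref{eq:lower} gives $cTN^{-s}$.
\end{enumerate}
The worst-case regret is at least each of these three averages, which completes the proof. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:iid}}

Subtract $\rho_\tau(Y_t)$ from every loss, which leaves the regret unchanged. The state $\sigma_{t-1}$ is independent of $(\X_t,Y_t)$, so the expected cumulative loss of the learner at level $\tau$ is $T\,\E\,\mathcal R_\tau(\widehat q(\tau,\cdot))$. The expected cumulative loss of the best competitor is at most $T\inf_{f\in\cW}\mathcal R_\tau(f)$. Theorem \ref{thm:main} now gives the first bound.

If $q_\tau\in\cW$, the infimum is attained at $q_\tau$. The second bound follows from Lemma \ref{lem:excess} with $b=2$, applied conditionally on the state and on $\X$. Under the density bound, the integral of $|F(z)-\tau|$ between $q_\tau(\X)$ and any $v\in[-1,1]$ is at least $c_1(v-q_\tau(\X))^2/2$, where $F$ is the conditional distribution function. This gives the third bound. \hfill$\Box$

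\subsection{Proof of Proposition \ref{prop:proper}}

Let $X^{(1)}$ and $X^{(2)}$ be independent and uniform on $\{1/4,3/4\}$, and let the other coordinates be zero. Then $\epsilon_i=\sin(2\pi X^{(i)})$, $i=1,2$, are independent signs. Put $Y=Q\epsilon_1\epsilon_2$ and $\tau_*=\min\{\tau,1-\tau\}$. We have $\rho_\tau(u)\ge\tau_*\epsilon_1\epsilon_2u$, and $\epsilon_1\epsilon_2$ is orthogonal to every additive function. So an additive learner has expected loss at least $\tau_*Q$ per round at level $\tau$.

For $\tau\ge1/2$, the two functions $f_\pm=Q\pm Q(\epsilon_1-\epsilon_2)$ belong to $\cW$. They satisfy $f_\pm-Y=Q(1\pm\epsilon_1)(1\mp\epsilon_2)\ge0$, so their losses are
\[
\tau_*Q\big(1-\epsilon_1\epsilon_2\pm(\epsilon_1-\epsilon_2)\big).
\]
The better of the two in hindsight has expected cumulative loss $\tau_*Q\big(T-\E|\sum_t(\epsilon_{t,1}-\epsilon_{t,2})|\big)$. By Khintchine's inequality, this is at most $\tau_*Q(T-\sqrt T)$. For $\tau<1/2$, the functions $f_\pm=-Q\pm Q(\epsilon_1+\epsilon_2)$ satisfy $Y-f_\pm=Q(1\mp\epsilon_1)(1\mp\epsilon_2)\ge0$ and give the same bound. Hence $\E\,\Reg_T\ge Q\sqrt T\int_I\tau_*\,d\tau$. \hfill$\Box$

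\begin{thebibliography}{99}
\small

\bibitem[Abernethy et al.(2014)]{abernethy2014}
Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). Online linear optimization via smoothing. In \emph{Conference on Learning Theory}.

\bibitem[Berrisch and Ziel(2023)]{berrisch2023}
Berrisch, J. and Ziel, F. (2023). CRPS learning. \emph{Journal of Econometrics}, 237. arXiv:2102.00968.

\bibitem[Bhaskara et al.(2019)]{bhaskara2019}
Bhaskara, A., Lattanzi, S., Vassilvitskii, S., and Zadimoghaddam, M. (2019). Residual based sampling for online low rank approximation. In \emph{Symposium on Foundations of Computer Science}.

\bibitem[Calandriello et al.(2017)]{calandriello2017}
Calandriello, D., Lazaric, A., and Valko, M. (2017). Second-order kernel online convex optimization with adaptive sketching. In \emph{International Conference on Machine Learning}.

\bibitem[Chen and Klusowski(2024)]{chen2024}
Chen, X. and Klusowski, J. M. (2024). Stochastic gradient descent for nonparametric additive regression. arXiv:2401.00691.

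\bibitem[Deshpande et al.(2006)]{deshpande2006}
Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2.

\bibitem[Dhanuka et al.(2026)]{dhanuka2026}
Dhanuka, S., Iyer, S., Singh, M., et al. (2026). AdaWeather: Adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663.

\bibitem[Ding et al.(2025)]{ding2025}
Ding, T., Gibbs, I., and Tibshirani, R. J. (2025). Calibrated multi-level quantile forecasting. arXiv:2512.23671.

\bibitem[Kim et al.(2026)]{kim2026}
Kim, H., Gibbs, I., Mahoney, M. W., and Tibshirani, R. J. (2026). Online quantile omniprediction for proper losses. arXiv:2610.21342.

\bibitem[Knight(1998)]{knight1998}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{The Annals of Statistics}, 26.

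\bibitem[Koenker and Bassett(1978)]{koenker1978}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46.

\bibitem[Liu et al.(2026)]{liu2026}
Liu, T., Dobriban, E., and Orabona, F. (2026). A black-box reduction from regret to multi-level coverage. arXiv:2611.12059.

\bibitem[Parzen et al.(1994)]{parzen1994}
Parzen, M. I., Wei, L. J., and Ying, Z. (1994). A resampling method based on pivotal estimating functions. \emph{Biometrika}, 81.

\bibitem[Pic et al.(2022)]{pic2022}
Pic, R., Dombry, C., Naveau, P., and Taillardat, M. (2022). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. arXiv:2205.04360.

\bibitem[Portnoy and Koenker(1997)]{portnoy1997}
Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. \emph{Statistical Science}, 12.

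\bibitem[Quan and Lin(2022)]{quan2022}
Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

\bibitem[Rakhlin et al.(2012)]{rakhlin2012}
Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Rakhlin and Sridharan(2014)]{rakhlin2014}
Rakhlin, A. and Sridharan, K. (2014). Online non-parametric regression. In \emph{Conference on Learning Theory}.

\bibitem[Shen et al.(2024)]{shen2024}
Shen, Y., Xia, D., and Zhou, W.-X. (2024). Online quantile regression. arXiv:2402.04602.

\bibitem[Srinivas et al.(2010)]{srinivas2010}
Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{International Conference on Machine Learning}.

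\bibitem[V'yugin and Trunov(2019)]{vyugin2019}
V'yugin, V. V. and Trunov, V. G. (2019). Online learning with continuous ranked probability score. In \emph{Conformal and Probabilistic Prediction and Applications}.

\bibitem[Zhan(2026)]{zhan2026}
Zhan, H. (2026). Online quantile regression for nonparametric additive models. arXiv:2604.08969.

\bibitem[Zhang and Simon(2022)]{zhang2022}
Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \emph{The Annals of Statistics}, 50. arXiv:2104.00846.

\bibitem[Zinkevich(2003)]{zinkevich2003}
Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In \emph{International Conference on Machine Learning}.

\end{thebibliography}

\end{document}
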